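# Highly Adaptive Likelihood Estimation of Smooth Positive Densities under Arbitrary Coarsening

Claude

*Autonomous unpublished manuscript*

## Abstract

We study penalized maximum likelihood estimation of a density on $[0,1]^d$ from censored, missing or noisy data, when the observation mechanism is known or ignorable. The density is assumed to be bounded away from zero and to lie in a suitable Hilbert space. This holds in every dimension under the Highly Adaptive Lasso (HAL) assumption of order $k\ge1$. We place a fixed ridge penalty on the density and allow the mechanism to be an arbitrary Markov kernel, with no condition on identifiability or ill-posedness. We prove that this one fit (i) estimates every continuous linear estimand at its local minimax rate over balls of the Hilbert space, with constants free of the mechanism and the sample size, (ii) is asymptotically linear and gives valid Wald and likelihood ratio intervals for every identified linear estimand, and (iii) is efficient for every pathwise differentiable linear estimand, jointly over any class with pregaussian canonical gradients. We also prove (iii) for the log-spline HAL-MLE with a fixed penalty, provided that the mechanism is at most polynomially ill-posed and $k$ is large enough.

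**Keywords:** coarsened data, efficient influence curve, modulus of continuity, pathwise differentiability, profile likelihood

## 1 Introduction

Let $X$ have density $p_0$ on $[0,1]^d$. We observe i.i.d. copies $Y_1,\dots,Y_n$ of a variable $Y$ drawn from a Markov kernel $K(X,\cdot)$. Right censoring, interval censoring, missing coordinates, measurement error and mixtures all have this form. We want one likelihood fit that is a proper density and whose features can all be read off by substitution.

Hou et al. (2026) propose the log-spline HAL-MLE for this role, as a regularized replacement for the nonparametric maximum likelihood estimator (NPMLE). They study its asymptotic linearity, delta-method intervals and plug-in efficiency for uncensored univariate data, under approximation conditions on the selected knots. They leave multivariate and coarsened data open. Earlier efficiency theorems for HAL also restrict the efficient influence curve: it must be well approximated by the selected basis (van der Laan et al., 2023), or come from a gradient of finite variation norm (Qiu et al., 2021).

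Under coarsening, such conditions are hard to verify. The efficient influence curve solves an integral equation that rarely has a closed form, and the information operator need not have a bounded inverse. The theory has therefore been built model by model. Examples are van der Laan (1996) for bivariate censoring, Geskus and Groeneboom (1999) for interval censoring, and Söhl and Trabs (2012) for deconvolution. Groeneboom (2012) describes the obstacles for the NPMLE. Nickl (2007) proves uniform limit theorems for a Sobolev-constrained MLE with direct data, and Zou et al. (2026) give rates for a sieve MLE under nonmonotone missingness.

We show that a ridge-penalized MLE needs no analysis of the mechanism. The estimator is the coarsened-data version of that of de Montricher et al. (1975), with a penalty that does not grow with $n$. That such a penalty serves all linear functionals at once is known for Gaussian linear models (Li, 1982; Knapik et al., 2011). Related results for kernel ridge regression, under conditions on the design, are due to Hirshberg et al. (2019) and Mou et al. (2023). In mixture models, the modulus of continuity of Donoho and Liu (1991) is known to be attained by estimators built separately for each functional (Polyanskiy and Wu, 2019). Our linearization is of the type used by Cox and O'Sullivan (1990) and Shang and Cheng (2013), who impose spectral conditions on the information operator. The new step is a leverage inequality, Lemma B.1, which holds for every kernel and replaces those conditions.

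Section 2 states the assumptions and relates them to HAL. Section 3 constructs the estimator. Section 4 gives rates, asymptotic linearity and confidence intervals. Section 5 treats pathwise differentiable estimands, first for the ridge MLE and then for the HAL-MLE. The proofs are in the appendices.

## 2 The Highly Adaptive Lasso (HAL) Assumptions

### 2.1 Basic Concepts

The HAL basis of order $k\ge1$ consists of the products $\varphi(x)=\prod_{i=1}^d\varphi_i(x_i)$, where each factor is one of $1,x,\dots,x^k$ or $(x-t)_+^k$ with $t\in[0,1]$.

**Definition 2.1.** The class $D^{(k)}$ consists of the functions $f=\int\varphi\,d\beta(\varphi)$, where $\beta$ is a finite signed measure on the basis. The sectional variation norm $\|f\|_{v,k}^*$ is the least total variation of such a $\beta$.

For $d=1$ this norm is equivalent to that of Hou et al. (2026). The HAL assumption is that $f_0=\log p_0$ lies in $D^{(k)}$.

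### 2.2 Relationship with Hilbert Norms

Let $H$ be a Hilbert space of continuous functions on $[0,1]^d$, and let $\mathcal P=\{p\in H:p\ge0,\ \int p=1\}$.

**Assumption 2.1 (Summable widths).** There are closed subspaces $H=F_0\supset F_1\supset\cdots$, with $d_m=\dim(F_m/F_{m+1})<\infty$, and numbers $a_m\downarrow0$ such that
$$\|w\|_\infty\le a_m\|w\|_H\quad(w\in F_m),\qquad\sum_m a_m\sqrt{d_m}<\infty .$$

**Assumption 2.2 (Smoothness and positivity).** For some $R,\delta>0$,
$$p_0\in\mathcal P(R,\delta)=\{p\in\mathcal P:\|p\|_H\le R,\ p\ge\delta\}.$$

Write $W^s$ for the $L^2$ Sobolev space of order $s$, and $W^s_{\rm mix}$ for the $d$-fold Hilbert tensor product of $W^s[0,1]$.

**Proposition 2.1.** For every $d$ and every $s>1$, the space $H=W^s_{\rm mix}$ satisfies Assumption 2.1. If $f_0\in D^{(k)}$ and $1<s<k+\frac12$, then Assumption 2.2 holds as well.

The single choice $s=5/4$ thus covers all HAL classes of order $k\ge1$. For integer $s$, the norm of $W^s_{\rm mix}$ is equivalent to the $L^2$ norm of the coefficients in the HAL basis of order $s-1$. This is the kind of penalty used in highly adaptive ridge regression (Schuler et al., 2024).

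## 3 Density Estimation from Coarsened Data

### 3.1 Construction

Let $K$ be any Markov kernel from $[0,1]^d$ to any measurable space. Let $\pi(\cdot\mid y)$ be the conditional law of $X$ given $Y=y$ when $X$ is uniform, and put
$$q_p(y)=\int p(x)\,\pi(dx\mid y).$$
If $X$ has density $p$, then $q_p$ is the density of the law $Q_p$ of $Y$ with respect to its law under uniform $X$. We write $q_0$ and $Q_0$ at $p_0$. Fix $\lambda>0$. The *ridge MLE* is
$$p_n=\arg\max_{p\in\mathcal P}\Lambda_n(p),\qquad\Lambda_n(p)=\sum_{i=1}^n\log q_p(Y_i)-\frac\lambda2\|p\|_H^2 .$$
The criterion is upper semicontinuous and strongly concave on a closed convex set, so $p_n$ exists and is unique.

Computing $p_n$ requires only $\pi$. For noisy data this means that the noise law is known. Under coarsening at random (Gill et al., 1997), $q_p(y)$ is the average of $p$ over the values compatible with $y$, and the censoring law need not be known.

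### 3.2 Comparison with HAL-MLE

The ridge MLE differs from the HAL-MLE in three ways. Its penalty is quadratic. The penalty acts on the density rather than its logarithm, which keeps the problem concave under coarsening. Finally, $\lambda$ is a constant and is not cross-validated.

## 4 Theoretical Properties for the Ridge MLE

Assumptions 2.1 and 2.2 are in force in this section and in Section 5.1. Norms and inner products without subscripts are those of $L^2(Q_0)$.

Let $H_0=\{w\in H:\int w=0\}$. The score in direction $w\in H_0$ is $Sw=q_w/q_0$. The penalized information defines an inner product on $H_0$,
$$\langle v,w\rangle_n=n\langle Sv,Sw\rangle+\lambda\langle v,w\rangle_H .$$
Let $Z_i\in H_0$ satisfy $\langle Z_i,w\rangle_n=Sw(Y_i)$ for all $w\in H_0$. The $Z_i$ are i.i.d. with mean zero. Put $\xi_n=\sum_{i=1}^nZ_i$.

A *linear estimand* is a continuous linear functional $\psi$ on $H$. Density values, survival probabilities and moments are examples. Its modulus is
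$$\omega_n(\psi)=\sup\{\psi(w):w\in H_0,\ \|w\|_n\le1\}.$$

### 4.1 Rate of Convergence for Linear Estimands

**Theorem 4.1 (Local minimax rate under every mechanism).** For each $\varepsilon>0$ there are constants $c,C>0$, depending only on $\varepsilon,\lambda,R,\delta$ and the sequences $(a_m),(d_m)$, with the following properties. They hold for every $n$, every kernel $K$, every $p_0\in\mathcal P(R,\delta)$ and every linear estimand $\psi$.

1. Each of the bounds
$$\|p_n-p_0-\xi_n\|_n\le C,\qquad|\psi(p_n)-\psi(p_0)|\le C\,\omega_n(\psi)$$
has probability at least $1-\varepsilon$.
2. There is a $p_1\in\mathcal P(2R,\delta/2)$ such that every estimator of $\psi$ errs by at least $c\,\omega_n(\psi)$, with probability at least $1/3$, under $p_0$ or under $p_1$.

The same fit therefore attains the local minimax rate of each estimand, however fast or slow that rate is. The kernel may depend on $n$ in this theorem.

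### 4.2 Asymptotic Linearity

The kernel need not identify $p_0$. Let $p^\dagger$ be the element of least $H$-norm in the closed convex set $\{p\in\mathcal P:Q_p=Q_0\}$. If $p_0$ is identified, then $p^\dagger=p_0$.

**Theorem 4.2 (Asymptotic linearity).** For every fixed $K$ and $p_0$,
$$\|p_n-p^\dagger-\xi_n\|_n=o_P(1).$$
Moreover, $\|p_n-p^\dagger\|_\infty=o_P(1)$ and $\chi^2(Q_{p_n},Q_0)=o_P(n^{-1/2})$.

### 4.3 Uniform Convergence

Let $\bar\omega_n$ be the supremum over $x$ of the modulus of $p\mapsto p(x)$.

**Theorem 4.3 (Uniform convergence).** Let $H=W^s_{\rm mix}$ with $s>1$. For each $\varepsilon>0$ there is a $C$, free of $n$, $K$ and $p_0\in\mathcal P(R,\delta)$, such that with probability at least $1-\varepsilon$,
$$\|p_n-p_0\|_\infty\le C\,\bar\omega_n\sqrt{\log(2+1/\bar\omega_n)} .$$

By Theorem 4.1(2), at most the logarithmic factor can be improved.

### 4.4 Variance Estimation and Likelihood Ratio Intervals

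Call $\psi$ *identified* if it is constant on $\{p\in\mathcal P:Q_p=Q_0\}$. Since $p_0\ge\delta$, this means that $\psi$ vanishes on $\ker S$. The delta-method standard error and the profile likelihood ratio are
$$\hat\omega_n(\psi)=\sup\Big\{\psi(w):w\in H_0,\ \sum_i\frac{q_w(Y_i)^2}{q_{p_n}(Y_i)^2}+\lambda\|w\|_H^2\le1\Big\},$$
$${\rm LR}_n(t)=2\Lambda_n(p_n)-2\sup\{\Lambda_n(p):p\in\mathcal P,\ \psi(p)=t\}.$$

**Theorem 4.4 (Confidence intervals).** Fix $K$ and $p_0$. Let $\psi$ be an identified linear estimand that is not zero on $H_0$; it may change with $n$. Put $T_n=\{\psi(p_n)-\psi(p_0)\}/\omega_n(\psi)$. Then there are numbers $\sigma_n\in[0,1]$ such that the Lévy distance between the law of $T_n$ and $N(0,\sigma_n^2)$ tends to zero. Furthermore,
$$\hat\omega_n(\psi)/\omega_n(\psi)\to_P1,\qquad{\rm LR}_n(\psi(p_0))=T_n^2+o_P(1).$$
Consequently, the intervals $\psi(p_n)\pm z_{\alpha/2}\hat\omega_n(\psi)$ and $\{t:{\rm LR}_n(t)\le z_{\alpha/2}^2\}$ have asymptotic coverage at least $1-\alpha$.

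The theorem does not require root-$n$ estimability. It covers the density at a point whenever that value is identified. The intervals may then be conservative.

## 5 Pathwise Differentiable Statistical Estimands

### 5.1 Plug-in Ridge MLE

Let $\Pi$ be the orthogonal projection onto the tangent space $\mathcal T=\overline{SH_0}\subset L^2(Q_0)$. If $H$ is dense in $L^2[0,1]^d$, as $W^s_{\rm mix}$ is, then $\mathcal T$ is the tangent space of the model with unrestricted $p$.

A linear estimand is pathwise differentiable exactly when $\psi(p)-\psi(p_0)=(Q_p-Q_0)\phi$ for some $\phi\in L^2(Q_0)$. Its canonical gradient is then $\Pi\phi$ (van der Vaart, 1991). Write $\mathbb G_n$ for the empirical process of the $Y_i$. A subset of $\mathcal T$ is *pregaussian* if the isonormal process $W$ has a version with bounded, uniformly continuous paths on it.

**Theorem 5.1 (Efficiency under every mechanism).** Fix any $K$ and $p_0$.

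1. For every $\phi\in L^2(Q_0)$,
$$\sqrt n\,(Q_{p_n}-Q_0)\phi=\mathbb G_n\Pi\phi+o_P(1).$$
2. If $\mathcal G\subset L^2(Q_0)$ and $\Pi\mathcal G$ is pregaussian, then $\sqrt n(Q_{p_n}-Q_0)$ converges weakly in $\ell^\infty(\mathcal G)$ to $\phi\mapsto W(\Pi\phi)$.
3. If $\psi(p)=Q_p\phi$ and $\Pi\phi\ne0$, then $n\hat\omega_n(\psi)^2\to_P\|\Pi\phi\|^2$ and ${\rm LR}_n(\psi(p_0))\Rightarrow\chi^2_1$.

Efficient estimates and asymptotically exact intervals are thus obtained without deriving $\Pi\phi$.

**Remark 5.1.** By the convolution theorem, the condition in part 2 is necessary for any regular estimator with a tight limit to exist (van der Vaart and Wellner, 1996, Theorem 3.11.2). By Theorem 4.2, part 1 also covers nonlinear estimands with $\Psi(p)-\Psi(p_0)=(Q_p-Q_0)\phi+O(\chi^2(Q_p,Q_0))$.

To apply the theorem to $\int gp$, it suffices to find any square-integrable $\phi$ with $E[\phi(Y)\mid X]=g(X)$.

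**Example 5.1 (Multivariate censoring and missing data).** Suppose that $Y$ contains an indicator $\Delta$ that $X$ is fully observed, and that $P(\Delta=1\mid X)$ is bounded away from zero. Take $\phi=\Delta g(X)/P(\Delta=1\mid X)$. For indicators $g$ of orthants, these functions form a bounded VC class. It is pregaussian, and so is its projection. The fitted joint survival function is therefore efficient as a process, in every dimension and with no smoothness of the censoring law.

**Example 5.2 (Interval censoring).** Let $d=1$. Each subject has finitely many inspection times in $[0,1]$, independent of $X$. Suppose that one of them, chosen at random, has density $\nu$. Let $\phi$ be the average over the inspection times $U$ of $g(1)-g'(U)1\{X\le U\}/\nu(U)$. This gives efficiency for every absolutely continuous $g$ with $\int g'^2/\nu<\infty$. The inspection times need not be separated, and their law need not be smooth.

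**Example 5.3 (Measurement error).** Let $d=1$ and $Y=X+E$, where $E$ is independent of $X$ and has any known law with $2r$ finite moments. There is a polynomial $\phi$ of degree $r$ with $E[\phi(Y)\mid X]=X^r$. Hence the fitted $r$-th moment is efficient. Gaussian errors are allowed, as are errors whose characteristic function has zeros.

### 5.2 Plug-in HAL-MLE

We now return to the lasso penalty and the log-spline link. Let $V(f)=\inf_{c\in\mathbb R}\|f-c\|_{v,k}^*$ and fix $\lambda>0$. Let $f_n$ maximize, up to $o_P(1)$,
$$\sum_{i=1}^n\log q_{e^f}(Y_i)-\lambda V(f)$$
over all $f\in D^{(k)}$ with $\int e^f=1$ and $\|f\|_\infty\le\log\log n$.

For this estimator we restrict the mechanism. Write $P_0$ for the law of $X$ and $Aw=E[w(X)\mid Y]$.

**Assumption 5.1 (Polynomial ill-posedness).** There is an integer $a\ge0$ such that $|P_0(gw)|\le C\|g\|_{W^a}\|Aw\|$ for all $g\in C_c^\infty((0,1)^d)$ and all bounded $w$ with $P_0w=0$.

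This holds if each such $g$ has an unbiased $\phi$ with $\|\phi\|\le C\|g\|_{W^a}$. So $a=0$ in Example 5.1, and $a=1$ in Example 5.2 if $\nu$ is bounded below. In Example 5.3 it follows from Plancherel's identity if the error characteristic function has modulus at least $c(1+|t|)^{-a}$.

**Theorem 5.2 (Efficiency of the HAL-MLE).** Let $f_0\in D^{(k)}$, let Assumption 5.1 hold, and suppose that
$$(k+3)\,a<k^2-k-1 .$$
Then parts 1 and 2 of Theorem 5.1 hold with $p_n=e^{f_n}$ and with $\mathcal T$ the tangent space of the unrestricted model.

The condition on $k$ does not involve $d$. It reads $k\ge2$ for $a=0$ and $k\ge4$ for $a=1$, and $k\ge a+4$ always suffices. No condition is placed on the selected knots or on the canonical gradient.

## 6 Discussion

For a smooth positive density, one concave penalized likelihood attains the information bound of every differentiable linear estimand, and the local minimax rate of every linear estimand, whatever the mechanism.

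The results have limits. Rate optimality refers to balls of $H$, not to balls of the sectional variation norm. We claim neither adaptation to unknown smoothness nor optimality in integrated squared error. The zero-order HAL class is not covered. For the log-spline HAL-MLE we prove efficiency only under the conditions of Theorem 5.2, and we do not know whether they can be removed.

## References

Alpert, B. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* 24.

Cox, D. and O'Sullivan, F. (1990). Asymptotic analysis of penalized likelihood and related estimators. *Ann. Statist.* 18.

de Montricher, G., Tapia, R. and Thompson, J. (1975). Nonparametric maximum likelihood estimation of probability densities by penalty function methods. *Ann. Statist.* 3.

Donoho, D. and Liu, R. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.

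Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.* 48.

Geskus, R. and Groeneboom, P. (1999). Asymptotically optimal estimation of smooth functionals for interval censoring, case 2. *Ann. Statist.* 27.

Gill, R., van der Laan, M. and Robins, J. (1997). Coarsening at random: characterizations, conjectures, counter-examples. *Proc. First Seattle Symposium in Biostatistics.*

Groeneboom, P. (2012). Nonparametric (smoothed) likelihood and integral equations. arXiv:1205.1984.

Hirshberg, D., Maleki, A. and Zubizarreta, J. (2019). Minimax linear estimation of the retargeted mean. Preprint.

Hou, Y., Zhao, Z., Li, Y. and van der Laan, M. (2026). HAL-MLE log-splines density estimation (Part I: univariate). arXiv:2602.16259.

Knapik, B., van der Vaart, A. and van Zanten, H. (2011). Bayesian inverse problems with Gaussian priors. *Ann. Statist.* 39.

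Li, K.-C. (1982). Minimaxity of the method of regularization of stochastic processes. *Ann. Statist.* 10.

Mou, W., Ding, P., Wainwright, M. and Bartlett, P. (2023). Kernel-based off-policy estimation without overlap: instance optimality beyond semiparametric efficiency. Preprint.

Nickl, R. (2007). Donsker-type theorems for nonparametric maximum likelihood estimators. *Probab. Theory Related Fields* 138.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation. Preprint.

Qiu, H., Luedtke, A. and Carone, M. (2021). Universal sieve-based strategies for efficient estimation using machine learning tools. *Bernoulli* 27.

Schuler, A., Hagemeister, A. and van der Laan, M. (2024). Highly adaptive ridge. Preprint.

Shang, Z. and Cheng, G. (2013). Local and global asymptotic inference in smoothing spline models. *Ann. Statist.* 41.

Söhl, J. and Trabs, M. (2012). A uniform central limit theorem and efficiency for deconvolution estimators. *Electron. J. Stat.* 6.

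Talagrand, M. (1987). Regularity of Gaussian processes. *Acta Math.* 159.

van der Laan, M. (1996). Efficient estimation in the bivariate censoring model and repairing NPMLE. *Ann. Statist.* 24.

van der Laan, M., Benkeser, D. and Cai, W. (2023). Efficient estimation of pathwise differentiable target parameters with the undersmoothed highly adaptive lasso. *Int. J. Biostat.* 19.

van der Vaart, A. (1991). On differentiable functionals. *Ann. Statist.* 19.

van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes.* Springer.

Zou, Y., Hu, H., Kremling, G. and Näf, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness. arXiv:2608.10113.

## Appendix A: Representation

**Proof of Proposition 2.1.** Choose $\gamma$ with $\frac12<\gamma<\min(1,s-\frac12)$. Then $W^s[0,1]$ embeds in the Hölder space $C^\gamma$. Let $G_0=W^s[0,1]$, and for $j\ge1$ let $G_j$ be the subspace of functions that vanish at all multiples of $2^{-j}$. The space $U_j=G_j\ominus G_{j+1}$ has dimension at most $3\cdot2^j$, and point evaluations have norm at most $C2^{-\gamma j}$ on it.

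The space $W^s_{\rm mix}$ is the orthogonal sum of the spaces $U_{j_1}\otimes\cdots\otimes U_{j_d}$, and norms of point evaluations multiply under tensor products. Let $F_m$ be the sum over $|j|=j_1+\dots+j_d\ge m$. Then
$$d_m\le C(m+1)^{d-1}2^m,\qquad a_m^2\le C(m+1)^{d-1}2^{-2\gamma m},$$
which gives Assumption 2.1.

Indicators of intervals are uniformly bounded in $W^r[0,1]$ for $r<\frac12$. Hence the HAL basis is bounded in $W^s_{\rm mix}$ for $s<k+\frac12$, and $D^{(k)}\subset W^s_{\rm mix}$. The product of two univariate basis functions has a $k$-th derivative of uniformly bounded variation, so by Taylor's formula its sectional variation norm is uniformly bounded. It follows that $\|fg\|_{v,k}^*\le C\|f\|_{v,k}^*\|g\|_{v,k}^*$. Summing the exponential series gives $p_0\in D^{(k)}$. Finally, $p_0\ge e^{-\|f_0\|_\infty}$. ∎

## Appendix B: Score Analysis

In Appendices B and C, constants have the dependence stated in Theorem 4.1. Assumption 2.1 implies that $H$ is separable and embeds compactly in the continuous functions. Also $|Sw|\le\|w\|_\infty/\delta$.

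On $(H_0,\langle\cdot,\cdot\rangle_n)$ define
$$B=nE[Z_1\otimes Z_1],\qquad\hat B=\sum_iZ_i\otimes Z_i,\qquad L_i=\|Z_i\|_n^2,\qquad\eta_n=nEL_1^2 .$$
We call $L_i$ the leverage. Since $\langle(I-B)v,w\rangle_n=\lambda\langle v,w\rangle_H$, we have $0\preceq B\preceq I$.

Let $H_1$ be the orthogonal complement of $\ker S$ in $H_0$. It is the same for $\langle\cdot,\cdot\rangle_H$ and $\langle\cdot,\cdot\rangle_n$. By separability, $Z_i\in H_1$ almost surely. Put
$$\epsilon_n=\sup\{\|w\|_\infty:w\in H_1,\ \|w\|_n\le1\}\le a_0/\sqrt\lambda .$$
Then $L_i\le\epsilon_n^2/\delta^2\le C$.

Let $P_m$ be the $\langle\cdot,\cdot\rangle_n$-orthogonal projection onto $F_m\cap H_1$. The operators $P_m-P_{m+1}$ are mutually orthogonal projections of rank at most $d_m$, and they sum to the identity on $H_1$. Because $B\preceq I$,
$$E\|(P_m-P_{m+1})\xi_n\|_n^2=nE\|(P_m-P_{m+1})Z_1\|_n^2\le d_m. \tag{B.1}$$

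**Lemma B.1 (Leverage inequality).** For every kernel, every $n$, and all $t>0$ and $m\ge0$,
$$nE\big[L_1^2\,1\{L_1\le t\}\big]\le\eta(t):=2\sum_ld_l\min\Big(t,\frac{a_l^2}{\lambda\delta^2}\Big), \tag{B.2}$$
$$E\|P_m\xi_n\|_\infty\le\sum_{l\ge m}\sqrt{d_l}\,\min\Big(\epsilon_n,\frac{a_l}{\sqrt\lambda}\Big). \tag{B.3}$$
The function $\eta$ is bounded, and $\eta(t)\to0$ as $t\to0$. In particular, $\eta_n\le\eta(\epsilon_n^2/\delta^2)\le C$.

*Proof.* Put $x_l=\|(P_l-P_{l+1})Z_1\|_n^2$, so that $L_1=\sum_lx_l$. The tail sums have the deterministic bound
$$\sum_{l'\ge l}x_{l'}=\|P_lZ_1\|_n^2=\sup\{Sw(Y_1)^2:w\in F_l\cap H_1,\ \|w\|_n\le1\}\le\frac{a_l^2}{\lambda\delta^2}.$$
On $\{L_1\le t\}$ they are also at most $t$. Now (B.2) follows from $L_1^2\le2\sum_lx_l\sum_{l'\ge l}x_{l'}$ and (B.1).

For (B.3), use $\|w\|_\infty\le\min(\epsilon_n,a_l/\sqrt\lambda)\|w\|_n$ on $F_l\cap H_1$, together with (B.1). The properties of $\eta$ follow from $\sum d_la_l^2<\infty$ and dominated convergence. ∎

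Fix $m$, and put $w=P_m\xi_n$ and $s_i=Sw(Y_i)$. If $\|w\|_\infty\le\delta/2$, then $|s_i|\le\frac12$. Using $1/(1+s)=1-s+s^2/(1+s)$, the derivative of $\Lambda_n$ at $p_0+w$ in a direction $h\in H_0$ is
$$\Lambda_n'(p_0+w)h=\langle\xi_n-w+R_n,h\rangle_n-\lambda\langle p_0,h\rangle_H, \tag{B.4}$$
where
$$R_n=-(\hat B-B)w+\sum_i\frac{s_i^2}{1+s_i}Z_i .$$

**Lemma B.2 (Remainder).** We have $E\|\hat B-B\|_{\rm HS}^2\le\eta_n$. For each $\varepsilon>0$ there is a $C$ such that
$$P\big(\|w\|_\infty\le\delta/2,\ \|R_n\|_n>C\sqrt{\eta_n}\big)\le\varepsilon .$$

*Proof.* The operators $M_i=Z_i\otimes Z_i-B/n$ are independent and centered, and $E\|M_i\|_{\rm HS}^2\le EL_1^2$. This gives the first claim. Next,
$$(\hat B-B)w=\sum_{i\ne j}M_iP_mZ_j-\frac1nBw+\sum_i\langle Z_i,P_mZ_i\rangle_nZ_i .$$
The first sum is a degenerate $U$-statistic. Since $B\preceq I$, its second moment is at most
$$2n^2E\|M_1P_mZ_2\|_n^2\le2nE\|M_1\|_{\rm HS}^2\le2\eta_n .$$
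Since $\|B\|_{\rm op}\le\min(1,nEL_1)$ and $E\|w\|_n^2\le nEL_1$, the second term has second moment at most $(EL_1)^2\le\eta_n$.

For any reals $c_i$ we have $\|\sum c_iZ_i\|_n^2\le\|\hat B\|_{\rm op}\sum c_i^2$. So when $|s_i|\le\frac12$ for all $i$, the remaining terms of $R_n$ have total norm at most
$$\|\hat B\|_{\rm op}^{1/2}\Big\{\Big(\sum L_i^2\Big)^{1/2}+2\Big(\sum s_i^4\Big)^{1/2}\Big\}.$$
Write $s_1=\langle Z_1,P_mZ_1\rangle_n+\sum_{j>1}\langle P_mZ_1,Z_j\rangle_n$. The first term lies in $[0,L_1]$. Given $Z_1$, the others are independent and centered. Their total variance is at most $L_1$, and each is bounded by $C\sqrt{L_1}$. Therefore $E[s_1^4\mid Z_1]\le CL_1^2$, and $E\sum s_i^4\le C\eta_n$. Markov's inequality and $E\|\hat B\|_{\rm op}\le1+\sqrt{\eta_n}$ finish the proof. ∎

**Lemma B.3 (Gaussian comparison).** Let $W_n$ be the isonormal process on $(H_0,\langle\cdot,\cdot\rangle_n)$. For every symmetric set $U\subset H_0$,
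$$E\sup_{e\in U}\langle e,\xi_n\rangle_n\le C\,E\sup_{e\in U}W_n(e).$$

*Proof.* By symmetrization, the left side is at most $\sqrt{2\pi}\,E\sup_e\sum_ig_i\langle e,Z_i\rangle_n$, with independent standard normal $g_i$. Given the data, the increments of this process have variance at most $\|\hat B\|_{\rm op}\|e-e'\|_n^2$. Apply the Sudakov–Fernique inequality conditionally, and use $E\|\hat B\|_{\rm op}\le C$. ∎

## Appendix C: Proof of the Rates of Convergence

### C.1 Proof of Theorem 4.1

*Curvature.* Choose a constant $t>0$ with $4\eta(t)\le\varepsilon$. Split $B=B_\le+B_>$ and $\hat B=\hat B_\le+\hat B_>$ according to whether the leverage is at most $t$. By (B.2), $E\|\hat B_\le-B_\le\|_{\rm HS}^2\le\eta(t)$. Hence $\hat B\succeq B_\le-\frac12I$ with probability at least $1-\varepsilon$. Also
$$\langle B_>h,h\rangle_n\le nP(L_1>t)\,\frac{\|h\|_\infty^2}{\delta^2}\le\frac{\eta_na_0^2}{t^2\delta^2}\|h\|_H^2 .$$
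On that event, for all $h\in H_0$,
$$\|h\|_n^2\le C\Big\{\sum_iSh(Y_i)^2+\lambda\|h\|_H^2\Big\}. \tag{C.1}$$

*A feasible point with bounded gradient.* By (B.3), there is a constant $m$ such that $w=P_m\xi_n$ satisfies $\|w\|_\infty\le\delta/2$ with probability at least $1-\varepsilon$. Then $p_0+w\in\mathcal P$. By (B.1), $E\|\xi_n-w\|_n^2\le\sum_{l<m}d_l$. Moreover, $\lambda|\langle p_0,h\rangle_H|\le\sqrt\lambda R\|h\|_n$. By (B.4) and Lemma B.2, there is therefore an event of probability at least $1-4\varepsilon$ on which (C.1) holds, $\|w\|_\infty\le\delta/2$, $\|\xi_n-w\|_n\le C$, and
$$|\Lambda_n'(p_0+w)h|\le C\|h\|_n\quad\text{for all }h\in H_0 .$$

*Comparison with the maximizer.* Work on this event. Put $h=p_n-p_0-w$ and $h_i=Sh(Y_i)$. Optimality of $p_n$ gives $\Lambda_n'(p_n)h\ge0$, so
$$C\|h\|_n\ge\{\Lambda_n'(p_0+w)-\Lambda_n'(p_n)\}h=\sum_i\frac{h_i^2}{(1+s_i)(1+s_i+h_i)}+\lambda\|h\|_H^2 .$$
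Let $x^2=\sum h_i^2$ and $y^2=\lambda\|h\|_H^2$. The denominators are positive, and they are at most $C(1+y)$ because $|h_i|\le Cy$. With (C.1) we get
$$\frac{x^2}{1+y}+y^2\le C(x+y).$$
Since $Cx\le\frac{x^2}{2(1+y)}+\frac{C^2}2(1+y)$, this bounds first $y$ and then $x$ by constants. Thus $\|h\|_n\le C$ and $\|p_n-p_0-\xi_n\|_n\le C$.

Since $B\preceq I$, we have $E\psi(\xi_n)^2\le\omega_n(\psi)^2$. Chebyshev's inequality gives the bound for $\psi$. Renaming $\varepsilon$ proves part 1.

*Lower bound.* Take $e\in H_0$ with $\|e\|_n\le1$ and $\psi(e)=\omega_n(\psi)$. Since $\|e\|_H\le\lambda^{-1/2}$, there is a constant $c_0\in(0,\frac12]$ such that $p_1=p_0+c_0e\in\mathcal P(2R,\delta/2)$. We have $\chi^2(Q_{p_1},Q_0)\le1/(4n)$. So the total variation distance between the two sample laws is at most $\frac12(e^{1/4}-1)^{1/2}<\frac13$. The two values of $\psi$ differ by $c_0\omega_n(\psi)$, and Le Cam's two-point bound gives part 2 with $c=c_0/2$. ∎

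### C.2 Proof of Theorem 4.3

Let $e_x$ represent evaluation at $x$ in $\langle\cdot,\cdot\rangle_n$. Then $\|e_x\|_n\le\bar\omega_n$, and the Hölder embedding of Appendix A gives $\|e_x-e_{x'}\|_n\le C|x-x'|^{1/2}$. Lemma B.3 and Dudley's entropy bound yield
$$E\|\xi_n\|_\infty\le C\bar\omega_n\sqrt{\log(2+1/\bar\omega_n)} .$$
By Theorem 4.1, $\|p_n-p_0-\xi_n\|_\infty\le C\bar\omega_n$ with probability at least $1-\varepsilon/2$. Markov's inequality completes the proof. ∎

## Appendix D: Proof of Asymptotic Linearity and Normality

### D.1 Proof of Theorem 4.2

Suppose that $e_n\in H_1$ and $\|e_n\|_n\le1$. Then $(e_n)$ is bounded in $H$ and $\|Se_n\|\le n^{-1/2}$. Every weak limit point lies in $H_1\cap\ker S=\{0\}$, so $e_n\to0$ weakly. By compactness of the embedding,
$$\epsilon_n\to0,\qquad\sup\{|\langle p^\dagger,e\rangle_H|:e\in H_1,\ \|e\|_n\le1\}\to0. \tag{D.1}$$
Lemma B.1 now gives $\eta_n\to0$ and $E\|\xi_n\|_\infty\to0$.

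For $u\in H_0$ define
$$\mathcal D_n(u)=2\Lambda_n(p^\dagger+\xi_n)-2\Lambda_n(p^\dagger+\xi_n+u).$$
Here $\Lambda_n$ is extended to all $p\in H$ with $q_p(Y_i)>0$ for every $i$. Call $u$ *feasible* if $p^\dagger+\xi_n+u\in\mathcal P$. Fix $M<\infty$.

Almost surely $q_{p^\dagger}(Y_i)=q_0(Y_i)$. So (B.4), with $m=0$, also holds with $p^\dagger$ in place of $p_0$. By Lemma B.2, $\|R_n\|_n$ and $\|\hat B-B\|_{\rm op}$ are $o_P(1)$. Moreover $\max_i|s_i|=o_P(1)$, and $|Su(Y_i)|\le M\epsilon_n/\delta$ when $\|u\|_n\le M$. A second-order Taylor expansion gives, uniformly over $\|u\|_n\le M$,
$$\mathcal D_n(u)=\|u\|_n^2+2\lambda\langle p^\dagger,u\rangle_H+o_P(1). \tag{D.2}$$
We draw two consequences.

**(a)** *Uniformly over feasible $u$ with $\|u\|_n\le M$, we have $\mathcal D_n(u)\ge\|u\|_n^2-o_P(1)$.*

A feasible $u$ satisfies $p^\dagger+u\ge-\|\xi_n\|_\infty$. Consider any deterministic sequence $v_n\in H_0$ with $\|v_n\|_n\le M$ and $\inf(p^\dagger+v_n)\ge-o(1)$. Each of its weak limit points $v$ has $Sv=0$ and $p^\dagger+v\in\mathcal P$. Minimality of $\|p^\dagger\|_H$ gives $\langle p^\dagger,v\rangle_H\ge0$. Hence $\liminf\langle p^\dagger,v_n\rangle_H\ge0$ for every such sequence, and (a) follows from (D.2).

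**(b)** *Let $\theta_n=(E\|\xi_n\|_\infty+\epsilon_n+1/n)^{1/2}$. With probability tending to one, all points $u=\theta_n(p_0-p^\dagger)+e$ with $e\in H_1$ and $\|e\|_n\le M$ are feasible. Uniformly over them, $\mathcal D_n(u)=\|e\|_n^2+o_P(1)$.*

Indeed, $p^\dagger+\xi_n+u\ge\theta_n\delta-\|\xi_n\|_\infty-M\epsilon_n$ once $\theta_n\le1$. The norm $\|p_0-p^\dagger\|_n=\sqrt\lambda\|p_0-p^\dagger\|_H$ does not depend on $n$, so (D.1) and (D.2) give the value of $\mathcal D_n$.

The point $u_n=p_n-p^\dagger-\xi_n$ minimizes $\mathcal D_n$ over feasible points, and $\|u_n\|_n=O_P(1)$ by Theorem 4.1. By (a), and by (b) with $e=0$,
$$\|u_n\|_n=o_P(1),\qquad\mathcal D_n(u_n)=o_P(1).$$
It follows that $\|p_n-p^\dagger\|_\infty\le\|\xi_n\|_\infty+a_0\lambda^{-1/2}\|u_n\|_n=o_P(1)$. Finally, $n\chi^2(Q_{p_n},Q_0)\le\|\xi_n+u_n\|_n^2$ and
$$E\|\xi_n\|_n^2=nEL_1\le\sqrt{n\eta_n}=o(\sqrt n).\qquad∎$$

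### D.2 Proof of Theorem 4.4

Let $e$ represent $\psi/\omega_n(\psi)$ in $\langle\cdot,\cdot\rangle_n$, so that $\|e\|_n=1$. Since $\psi$ is identified, $e\in H_1$ and $\psi(p^\dagger)=\psi(p_0)$. Theorem 4.2 gives
$$T_n=\sum_i\langle e,Z_i\rangle_n+o_P(1).$$
The summands are i.i.d., centered and bounded by $\epsilon_n/\delta\to0$. Their sum has variance $\sigma_n^2=\langle Be,e\rangle_n\le1$. Lindeberg's theorem, applied along subsequences on which $\sigma_n$ converges, gives the normal approximation.

By Theorem 4.2, $\max_i|q_{p_n}(Y_i)/q_0(Y_i)-1|=o_P(1)$. Also $\|\hat B-B\|_{\rm op}=o_P(1)$. So the quadratic form that defines $\hat\omega_n$ equals $(1+o_P(1))\|w\|_n^2$, uniformly in $w$. This gives $\hat\omega_n/\omega_n\to_P1$.

The constraint $\psi(p)=\psi(p_0)$ reads $\langle e,u\rangle_n=t_n$, where $t_n=-\langle e,\xi_n\rangle_n=O_P(1)$. Work on the event $|t_n|\le M$. By (b), the constrained minimum of $\mathcal D_n$ is at most $t_n^2+o_P(1)$. By (a), feasible constrained points with $\|u\|_n\le M$ have $\mathcal D_n(u)\ge t_n^2-o_P(1)$.

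If $u$ is feasible and $\|u\|_n>M$, then the segment from $u_n$ to $u$ crosses the sphere of radius $M$, provided $\|u_n\|_n<M$. The convex function $\mathcal D_n$ is nondecreasing along this segment, so (a) gives $\mathcal D_n(u)\ge M^2-o_P(1)$. Since $M$ is arbitrary,
$${\rm LR}_n(\psi(p_0))=t_n^2+o_P(1)=T_n^2+o_P(1).\qquad∎$$

## Appendix E: Proof of Asymptotic Efficiency

**Proof of Theorem 5.1.** Let $\psi(w)=\langle\phi,Sw\rangle$, and let $S^*$ be the adjoint of $S$ for $\langle\cdot,\cdot\rangle_H$. The representer of $\psi$ in $\langle\cdot,\cdot\rangle_n$ is $e_\phi=(nS^*S+\lambda)^{-1}S^*\phi$. By the spectral theorem,
$$\phi_n:=nSe_\phi=nSS^*(nSS^*+\lambda)^{-1}\phi\to\Pi\phi\quad\text{in }L^2(Q_0),$$
and
$$n\|e_\phi\|_n^2=n\omega_n(\psi)^2=\langle\phi,\phi_n\rangle\uparrow\|\Pi\phi\|^2 .$$
Since $\sqrt n\,\psi(\xi_n)=\mathbb G_n\phi_n$, we have
$$\big|\sqrt n(Q_{p_n}-Q_0)\phi-\mathbb G_n\phi_n\big|\le\|\Pi\phi\|\,\|u_n\|_n. \tag{E.1}$$
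Part 1 follows from Theorem 4.2. Part 3 follows from part 1 and Theorem 4.4.

For part 2, the pregaussian set $\Pi\mathcal G$ is totally bounded, so the right side of (E.1) is $o_P(1)$ uniformly over $\mathcal G$. The map $\Pi\phi\mapsto\sqrt n\,e_\phi$ is a linear contraction into $(H_0,\|\cdot\|_n)$. Lemma B.3 and the Sudakov–Fernique inequality give
$$E\sup\sqrt n\,\langle e_\phi-e_{\phi'},\xi_n\rangle_n\le C\,E\sup W(\Pi\phi-\Pi\phi'),$$
where both suprema run over $\phi,\phi'\in\mathcal G$ with $\|\Pi\phi-\Pi\phi'\|\le\varrho$. The right side does not depend on $n$ and tends to zero with $\varrho$. This proves asymptotic equicontinuity, and part 1 identifies the finite-dimensional limits. ∎

## Appendix F: Proof of Asymptotic Efficiency of the HAL-MLE

The lasso fit is not linear in the data. We compare it with an odd Lipschitz function of a Gaussian vector, which has mean zero in every direction.

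Write $x\lesssim^+y$ for $x\le C(\log n)^Cy$, and $\|\cdot\|_2$ for the Lebesgue $L^2$ norm. Constants may now depend on $K$, $f_0$, $k$, $d$ and $\lambda$. We use the version $Aw=q_{p_0w}/q_0$. Put
$$N=n^{1/(2k+1)},\quad\kappa=2k+1+2a,\quad b=N^{-2(k+1)/\kappa},$$
$$\rho_2=Nb^{k+1/2}=b^{-a}\sqrt{N/n},\qquad\rho_\infty=Nb^k .$$
The condition on $k$ says exactly that
$$\gamma_n:=\sqrt{nN}\,\rho_2\rho_\infty=N^{k+3-(k+1)(4k+1)/\kappa}$$
is a negative power of $n$. Since $N\rho_\infty\le\gamma_n$, it also implies $\kappa<k(k+1)$.

**Step 1: entropy.** Let $(\beta_\iota)$ be the orthonormal tensor multiwavelet basis of piecewise polynomials of degree $k$ (Alpert, 1993). Its level $j\in\mathbb N_0^d$ has at most $C2^{|j|}$ functions. They are bounded by $C2^{|j|/2}$, and their supports have bounded overlap.

At a univariate level $j\ge1$, polynomials of degree at most $k$ have zero coefficients. The function $(x-t)_+^k$ has nonzero coefficients only on the dyadic cell containing $t$, where it is at most $C2^{-jk}$. Taking products, the coefficients $c_j$ and the level-$j$ part $f_{[j]}$ of $f$ satisfy
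$$\|c_j\|_{\ell_1}\le C2^{-(k+1/2)|j|}V(f)\quad(j\ne0),\qquad\|f_{[j]}\|_\infty\le C2^{|j|/2}\|c_j\|_{\ell_\infty}. \tag{F.1}$$

Let $V(f)\le1$, $\|f\|_\infty\le1$ and $0<x<1$. Drop the levels with $2^{|j|}>x^{-2}$. On each of the $\ell\le C\log^d(e/x)$ remaining levels, round the coefficients toward zero to multiples of $2^{-|j|/2}x/\ell$. The uniform error is at most $Cx$. Each level keeps at most
$$C\min(2^{|j|},\ \ell2^{-k|j|}/x)\le C(\ell/x)^{1/(k+1)}$$
nonzero coefficients, each with polynomially many possible positions and values. So this ball has sup-norm entropy at most $Cx^{-1/(k+1)}\log^C(e/x)$.

Lemma 3.4.2 of van der Vaart and Wellner (1996) bounds $E\sup|\mathbb G_ng|$ by $CI\{1+IM/(\sigma^2\sqrt n)\}$ for a class with $\|g\|\le\sigma$, $\|g\|_\infty\le M$ and bracketing integral $I$ up to $\sigma$. Consider a family $g_f$ indexed by functions with $V(f)\le t$ and $\|f\|_\infty\le t$, where $N\le t\le n^2$. Suppose that $\|g_f\|_\infty\lesssim^+1$, that $\|g_f-g_{f'}\|_\infty\lesssim^+\|f-f'\|_\infty$, and that $\|g_f\|\le\sigma$ with $\sigma\ge\sqrt{t/n}$. Then $I\lesssim^+\sigma(nt)^{1/(4k+4)}$, and $(nt)^{1/(4k+4)}\le\sqrt t\le\sqrt n\sigma$. Hence
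$$E\sup_f\sqrt n\,|\mathbb G_ng_f|\lesssim^+\sqrt n\,\sigma\,(nt)^{1/(4k+4)}. \tag{F.2}$$

**Step 2: stability.** Let $u\in D^{(k)}$ and $v=\tau u$, where $P_0v=0$ and the positive function $\tau$ satisfies $\tau+1/\tau\lesssim^+1$. We claim that
$$n\|Av\|^2+V(u)\lesssim^+N\quad\Longrightarrow\quad\|u\|_2\lesssim^+\rho_2,\quad\|u\|_\infty\lesssim^+\rho_\infty. \tag{F.3}$$

Partition the cube into cells of side $1/\lceil1/b\rceil$. Let $\bar u$ be the $L^2$ projection of $u$ onto the cellwise polynomials of coordinate degree $k$. Replacing each factor $(x-t)_+^k$ by zero on the interval containing $t$ shows that $\|u-\bar u\|_2\le Cb^{k+1/2}V(u)$.

Let $\chi$ be a sum of rescaled copies of a fixed nonnegative smooth bump, one inside each cell. By scaling, $\|\chi\bar u\|_{W^a}\le Cb^{-a}\|\bar u\|_2$ and $\int\chi\bar u^2\ge c\|\bar u\|_2^2$. Assumption 5.1 gives
$$\|\bar u\|_2^2\lesssim^+P_0(\chi\tau\bar u^2)=P_0(\chi\bar uv)-P_0\{\chi\tau\bar u(u-\bar u)\}\lesssim^+\|\bar u\|_2\big(b^{-a}\|Av\|+\|u-\bar u\|_2\big).$$
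This proves the first bound in (F.3). Splitting the levels at $2^{|j|}=1/b$ and using (F.1) gives $\|u\|_\infty\lesssim^+b^{-1/2}\|u\|_2+b^kV(u)$, which proves the second.

**Step 3: localization.** For $f$ in the search set, put $r_f=q_{e^f}/q_0-1$, $g_f=\log(1+r_f)$ and $t_f=n\|r_f\|^2+V(f)$. With $\ell_n=\log^2n$, we have for large $n$
$$|g_f|\le\log\ell_n,\qquad\|g_f\|\le\ell_n\|r_f\|,\qquad Q_0g_f\le-\frac{\|r_f\|^2}{2\ell_n}.$$
Also $|g_f-g_{f'}|\le\|f-f'\|_\infty$. On $\{t_f\le t\}$, the bound (F.2) is $\lesssim^+t(N/t)^{(2k+1)/(4k+4)}$. Apply Markov's inequality at the dyadic values of $t$ up to $n^2$. This gives a $T_0\lesssim^+N$ such that, with probability tending to one,
$$\sqrt n\,|\mathbb G_ng_f|\le T_0+\frac{t_f}{4\ell_n}\quad\text{for all }f.$$
For $t_f>n^2$ the inequality is trivial. Comparing the criterion at $f_n$ and at $f_0$ now gives $t_{f_n}\lesssim^+N$.

Apply (F.3) with $u=f_n-f_0$ and $v=e^u-1$. Its bounds then also hold for $\hat w=u-P_0u$. For $w$ with $P_0w=0$, let $f^w=f_0+w-\log P_0e^w$ and $r^w=r_{f^w}$, so that $f_n=f^{\hat w}$. Whenever $w$ obeys the bounds in (F.3),
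$$\|r^w-Aw\|\le C\|w\|_\infty\|w\|_2\lesssim^+\gamma_n/\sqrt{nN}. \tag{F.4}$$
So there is a $T$ with $N\le T\lesssim^+N$ such that $n\|A\hat w\|^2+V(\hat w)\le T/4$ with probability tending to one. Define
$$\mathcal W=\{w\in D^{(k)}:P_0w=0,\ n\|Aw\|^2+V(w)\le T\}.$$
This set is convex and symmetric. Because the HAL basis is compact in the uniform norm, $\mathcal W$ is compact and $V$ is lower semicontinuous on it. By (F.3) with $\tau=1$, all $w\in\mathcal W$ obey the bounds in (F.3). For large $n$, all the corresponding $f^w$ lie in the search set.

**Step 4: quadratic approximation.** Put $\Gamma_w=\log(1+r^w)-Aw$. For $w\in\mathcal W$, the log-likelihood ratio of $f^w$ to $f_0$ equals
$$\sqrt n\,\mathbb G_nAw+\sqrt n\,\mathbb G_n\Gamma_w+nQ_0\log(1+r^w).$$
By (F.4) and $N\rho_\infty\le\gamma_n$, the last term differs from $-\frac n2\|Aw\|^2$ by $\lesssim^+\gamma_n$.

The derivative of $\Gamma_w$ in a centered direction $h$ is
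$$\frac{A(he^w)}{Ae^w}-Ah-\frac{P_0(he^w)}{P_0e^w},$$
which is at most $C\|w\|_\infty(A|h|+P_0|h|)$ in absolute value. Since $\Gamma_0=0$, (F.2) applies to $\Gamma_w/\rho_\infty$ with $t\lesssim^+N$ and $\sigma\lesssim^+\rho_2$. It gives $E\sup_{\mathcal W}\sqrt n|\mathbb G_n\Gamma_w|\lesssim^+\gamma_n$. Thus $\hat w$ maximizes over $\mathcal W$, up to $o_P(1)$,
$$\sqrt n\,\mathbb G_nAw-\frac n2\|Aw\|^2-\lambda V(f_0+w). \tag{F.5}$$

**Step 5: coupling.** Since $4\kappa<(2k+1)^2$, we can choose a power $J$ of $n$ whose exponent lies strictly between those of $N^{(2k+3)/(2k+1)}$ and $1/\rho_2$. Note that $J\le\sqrt n$. The centered vector $(A\beta_\iota-Q_0A\beta_\iota)$ over the levels $2^{|j|}\le J$ has dimension $\lesssim^+J$. By Jensen's inequality, its Euclidean norm is $\lesssim^+\sqrt J$.

Theorem 1 of Eldan et al. (2020) concerns normalized sums of $n$ i.i.d. centered vectors in $\mathbb R^m$ of norm at most $M$. It bounds their quadratic Wasserstein distance to the Gaussian law with the same covariance by $M\sqrt{m(32+2\log_2n)/n}$.

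On an extension of the probability space, there is therefore a standard Gaussian vector $\zeta$ in the span of these centered functions, a subspace of $\mathcal T$, with the following property. The differences $\mathbb G_nA\beta_\iota-\langle\zeta,A\beta_\iota\rangle$ over these levels have expected Euclidean norm $\lesssim^+J/\sqrt n$. On a higher level $j$, Bernstein's inequality and the Gaussian maximal inequality bound their expected maximum in absolute value by $C|j|(1+2^{|j|/2}/\sqrt n)$.

Use Cauchy–Schwarz and (F.3) on the low levels, and (F.1) on the high levels. This gives
$$E\sup_{w\in\mathcal W}\sqrt n\,\big|\mathbb G_nAw-\langle\zeta,Aw\rangle\big|\lesssim^+J\rho_2+\sqrt n\,NJ^{-(k+1/2)}. \tag{F.6}$$
Both terms on the right are negative powers of $n$.

**Step 6: symmetry.** On $\mathcal T$ define
$$\Phi(s)=\inf\{\lambda V(w):w\in\mathcal W,\ \sqrt nAw=s\},$$
with $\inf\emptyset=\infty$. This function is proper, convex, lower semicontinuous and even. Its proximal map
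$$\Theta(z)=\arg\max_s\big\{\langle z,s\rangle-\tfrac12\|s\|^2-\Phi(s)\big\}$$
is therefore odd and $1$-Lipschitz. So $\langle\phi,\Theta(\zeta)\rangle$ has mean zero, and Gaussian concentration gives
$$P\big(|\langle\phi,\Theta(\zeta)\rangle|>x\|\Pi\phi\|\big)\le2e^{-x^2/2}. \tag{F.7}$$

We have $|V(f_0+w)-V(w)|\le V(f_0)$. By (F.5) and (F.6), the point $\sqrt nA\hat w$ comes within $2\lambda V(f_0)+o_P(1)$ of the maximum that defines $\Theta(\zeta)$. Strong concavity and (F.4) give
$$\big\|\sqrt n\,r_{f_n}-\Theta(\zeta)\big\|\le2\sqrt{\lambda V(f_0)}+o_P(1). \tag{F.8}$$

**Step 7: conclusion.** Let $h$ be a polynomial with $P_0h=0$, and let $\theta>0$. With probability tending to one, $\hat w\pm\theta h/\sqrt n\in\mathcal W$. These moves change the penalty by $O(n^{-1/2})$. Near-optimality in (F.5) gives
$$\big|\mathbb G_nAh-\sqrt n\langle Ah,A\hat w\rangle\big|\le\tfrac\theta2\|Ah\|^2+o_P(1).$$
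Since $\theta$ is arbitrary and $(Q_{p_n}-Q_0)\phi=\langle\phi,r_{f_n}\rangle$, this and (F.4) prove part 1 for $\phi=Ah$.

The functions $Ah$ are dense in $\mathcal T$, and $r_{f_n}\in\mathcal T$. For general $\phi$, put $\tilde\phi=\Pi\phi-Ah$. By (F.7), (F.8) and Chebyshev's inequality, both $\sqrt n\langle\tilde\phi,r_{f_n}\rangle$ and $\mathbb G_n\tilde\phi$ are $O_P(\|\tilde\phi\|)$, uniformly in $h$. Letting $\|\tilde\phi\|\to0$ proves part 1.

For part 2 we use the comparison theorem of Talagrand (1987). It states that a centered process whose increments are sub-Gaussian in the canonical metric of a Gaussian process has expected supremum at most a universal constant times that of the Gaussian process. By (F.7), the expected modulus of continuity of $\langle\cdot,\Theta(\zeta)\rangle$ on $\Pi\mathcal G$ at scale $\varrho$ is at most a constant times that of $W$. By (F.8), the modulus of $\sqrt n\langle\cdot,r_{f_n}\rangle$ exceeds that of $\langle\cdot,\Theta(\zeta)\rangle$ by at most $\varrho\,O_P(1)$. This gives asymptotic equicontinuity and completes the proof of Theorem 5.2. ∎
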